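# Reduction Tests Solve Random Complete Prize-Collecting Steiner Instances with Many Terminals in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article proves that preprocessing alone solves the Prize-Collecting Steiner Problem on a complete graph with independent uniform edge costs in $[0,1]$, provided almost all vertices have a large enough profit. There is a very small constant $\varepsilon>0$ with the following property. If $(1-\varepsilon)n$ of the $n$ vertices have profit at least $1/(\varepsilon n)$, then, with probability tending to one, a sequence of reduction tests finds the exact optimum in $O(n^3)$ operations. This covers the random Steiner Problem in Graphs with at least $(1-\varepsilon)n$ terminals.

**keywords** Steiner Problem, Preprocessing, Random Graphs, Average-Case Analysis

## 1 Introduction

An instance of the *Prize-Collecting Steiner Problem* (PCSP) is a graph $G=(V,E)$ with edge costs $c$ and non-negative vertex profits $p$. One looks for a tree $(V',E')$ that maximizes $p(V')-c(E')$. When every profit is zero or very large, this is the Steiner Problem in Graphs (SPG).

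Exact codes for both problems depend on reduction tests. Duin and Volgenant [8] based such tests on bottleneck Steiner distances, Uchoa [15] carried them over to the PCSP, and Rehfeldt and Koch [14] strengthened them. Uchoa observed that the tests work best when terminals are many, and that some large random benchmarks of this kind reduce to a single vertex. He also noted that in applications nearly every vertex has a profit. This article proves that such a collapse is typical in the standard random model.

**Theorem 1** *There are a constant $\varepsilon>0$ and a randomized algorithm with the following property. Let $G$ be the complete graph on $n$ vertices, with independent costs uniform on $[0,1]$. Let the profits be non-negative numbers, chosen before the costs, of which at least $(1-\varepsilon)n$ are at least $1/(\varepsilon n)$. The algorithm always returns an optimal solution. With probability $1-o(1)$, uniformly in the profits, it does so by reduction tests alone, in $O(n^3)$ arithmetic operations.*

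Two of the tests enumerate the solutions of a subgraph. With probability $1-o(1)$, these subgraphs all have $O(\log n)$ undecided vertices. With adversarial costs the same class of instances is NP-hard, since any SPG instance can be padded with terminals.

Earlier work on this model concerns other questions. Bollobás et al. [6] found the asymptotic optimal value for $o(n)$ terminals, Angel et al. [2] studied depth constraints, and Bayati et al. [3] studied a message-passing heuristic. Gamarnik et al. [9] obtained approximation schemes for random problems with local interactions, whereas connectivity is a global constraint. Worst-case algorithms (see [10] for recent ones) are superpolynomial here. We know of no earlier polynomial bound for the exact optimum when terminals and non-terminals are both linear in number.

The algorithm deletes edges from the most expensive down, and maintains a nearly cubic random *core* of terminals. The undecided vertices lie in small *gadgets* attached to it. While the core shrinks by a factor $\gamma$, a small gadget keeps three disjoint connections to it with probability $O(\gamma)$. A gadget with fewer connections is equivalent to an edge. This alone would only let the gadgets disappear about as fast as the core. The gain comes from a second test. The bottleneck distances around a gadget are confined to a shrinking interval, so the gadget can be decided unless two of its solutions are nearly tied. As a result, the gadgets run out before the core does.

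Several ingredients are borrowed. Analysing reductions that preserve the uniformity of a random graph goes back to Karp and Sipser [11]. Breaking the cycles of the kernel was used for minimum spanning trees in [1]. Near-ties are bounded by the isolation argument of [12, 4].

## 2 Reduction tests with fixed terminals

From now on a *terminal* is a vertex that every solution must span. The set of terminals is $T$, and the other vertices are *optional*. The graph *at level* $\tau$ consists of the edges of cost at most $\tau$. For a set $X$ of optional vertices, let $\kappa_\tau(X)$ be the number of components of $G[T\cup X]$ at level $\tau$. In our instances $G[T\cup X]$ is always connected, and the task is to minimize

$$F(X)=\operatorname{mst}(G[T\cup X])-p(X)=\int_0^\infty(\kappa_\tau(X)-1)\,d\tau-p(X). \tag{1}$$

The first two tests leave every $\kappa_\tau$ unchanged. The first is a special case of the test in [8].

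**Test 1 Special distance (SD)** - *An edge may be deleted if its ends are joined by another path whose inner vertices are terminals and whose edges cost no more than it does.*

**Test 2 Relocation (RL)** - *An edge $(v,a)$ of cost at least $t$ may be replaced by an edge $(v,b)$ of the same cost, if a path of terminals that avoids it joins $a$ to $b$ at level $t$. Moreover, $G[T]$ may be replaced by any graph on $T$ with the same components at every level.*

The third test is the classical series-parallel replacement [16]. The fourth is related to the use of distance bounds on separators in [13].

**Test 3 Two boundary terminals (TB)** - *Let $J$ be a connected subgraph that meets the rest of the graph only in the terminals $a$ and $b$. If $a=b$, solve $J$ separately and delete it, keeping $a$. Otherwise let $\alpha$ be the minimum of $F$ on $J$, and $\beta$ its minimum when $a$ and $b$ are identified. Replace $J$ by an edge $(a,b)$ of cost $\alpha-\beta$.*

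**Test 4 Gap** - *Let $J$ be a subgraph that meets the rest of the graph only in a set $D$ of terminals, contained in one component of $G[T]$ at level $t$. Let $q$ be the number of edges incident with optional vertices of $J$. Suppose that no path at level $t-4w$ joins such a vertex to $D$, where $w>0$. Add to $J$ a terminal joined to all of $D$ by edges of cost $t$, and let $\phi$ be the function (1) of this instance. Let $\hat\phi$ be the same function with the $q$ costs rounded up to multiples of $w$. If*

$$\hat\phi(X^*)+9qw<\hat\phi(X)\quad\text{for all }X\ne X^*,$$

*make $X^*$ terminals and delete the other optional vertices of $J$.*

**Theorem 2** *Tests TB and Gap are valid. In TB, $\alpha-\beta\le t$ if $J$ contains a path of terminals from $a$ to $b$ at level $t$.*

**Proof:** The case $a=b$ is clear. Otherwise, a solution restricted to $J$ is either one tree containing $a$ and $b$, or two trees containing one each. The best values are $\alpha$ and $\beta$. The new edge offers the same alternatives, with values $\alpha-\beta$ and $0$. If the stated path exists, one of its edges joins the two trees, so $\alpha\le\beta+t$.

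For Gap, fix a choice $X'$ outside $J$. Compare the change in $\kappa_\tau$ caused by adding $X$ in the true instance and in the instance defining $\phi$. The changes agree for $\tau\ge t$, where $D$ lies in one component. They agree for $\tau\le t-4w$, where the components meeting $X$ avoid $D$. In between, both lie in $[|X|-q,|X|]$. Hence $F(X\cup X')-F(X')$ is within $4qw$ of $\phi(X)-\phi(\emptyset)$. Since $0\le\hat\phi-\phi\le qw$, the set $X^*$ is the best choice for every $X'$. ∎

## 3 Applying the tests

**Core and gadgets.** The algorithm maintains a level $t\le1$ and a *core*, which is a connected graph of terminals with costs at most $t$. The core consists of disjoint trees, called *sites*, and of *links* of cost zero. The links pair up certain leaves of the sites, called *stubs*. The *degree* of a site is its number of stubs, and is at least 3. The total number of stubs is $H$.

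The other vertices are divided into *gadgets*, with no edge between two gadgets. Edges from a gadget to the core are of two kinds.

- A *wire* has cost at least $t$. By RL its end may be moved to any core vertex, so we do not record that end. Every optional vertex has a wire.
- Any other edge joins an optional vertex to a core vertex that is not a stub. That core vertex is called an *anchor*.

Sites will be split and joined, and we call any resulting part a *piece*. To *glue* at a stub is to look up its partner and contract their link. Both then cease to be stubs. To *repair* is to glue at the first stub lying in a piece of degree 1 or 2, until no such piece is left. A piece of degree $d\in\{1,2\}$ has *deficiency* $3-d$, and every gluing in a repair lowers the total deficiency. A piece of degree 0 is *closed* and leaves the core.

**Clusters.** A piece is *ordinary* if it has degree at most 3 and no anchor. Every other piece belongs to one *cluster*. A cluster has at most one gadget, and contains all pieces with anchors of that gadget. The parts of a split piece stay in its cluster, and so does the result of a gluing. When pieces of two clusters are glued, the clusters merge and their gadgets are united. A piece that becomes ordinary leaves its cluster, and an empty cluster vanishes.

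For a cluster, let $q$ be the number of edges incident with its optional vertices. Let its *excess* $x$ be the sum of $(d-3)^+$ over its pieces. A cluster receives the *size* $s=6q+x$ at the start. Afterwards sizes change only by being added in merges.

**The start.** Constants $r_0$, $\lambda\in(1,2)$, an integer $K$, and $\varepsilon$ are chosen, in this order, in Section 5. A vertex is *rich* if its profit is at least $1/(\varepsilon n)$, and *poor* otherwise. Let $m$ be the number of rich vertices. Multiply all costs and profits by $L=m/\lambda$. For small $\varepsilon$, rich profits are now at least $K$.

An edge between rich vertices is *cheap* if it costs at most 1. The cheap edges form a random graph $G(m,\lambda/m)$. The *hub* is the union of its components with more than one cycle. For a rich vertex $z$, let $b(z)$ be the least level at which a path of rich vertices joins $z$ to the hub. Put $B=\{z: b(z)<K\}$.

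Check that the hub is connected and that $p(B)>\operatorname{mst}(G[B])+L$. Then every optimal solution spans $B$. Indeed, a solution that avoids $B$ is improved by adding all of $B$. One that contains only part of $B$ is improved by adding an edge of cost less than $K$. Put $T=B$ and $t=1$, and proceed as follows.

1. For $z\in B$ outside the hub, the *pond* of $z$ is its component under the edges of $G[B]$ of cost less than $b(z)$. By RL, replace $G[B]$ by the cheap edges of the hub and, for each pond, a minimum spanning tree and a wire of cost $b(z)$.
2. For an optional vertex $v$, let $u_v$ be the least value of $\lceil c(v,z)\rceil$ over $z\in B$ with $c(v,z)>K$. The $k_v$ edges attaining it become wires. By SD, delete the other edges from $v$ to $B$ that cost more than $K$. Also delete each edge $(v,v')$ between optional vertices that costs more than $\max(u_v,u_{v'})$.
3. Replace each hub edge of cost $c$ by a path with costs $c,0,cU^2$, in random orientation, where $U$ is uniform on $[0,1]$. The two new vertices are terminals, and $F$ changes by a constant. The middle edge is a link and the outer edges are *halves*. Each hub vertex with its halves is a piece. Number its stubs at random, and repair.
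4. Regard the optional vertices, sites and ponds as nodes, joined by the remaining edges at optional vertices other than wires. A component containing an optional vertex is a cluster, whose gadget consists of its optional vertices and ponds. The other ponds are removed by TB. Every other site of degree at least 4 is a cluster by itself.

**A round.** Rounds are numbered $r=r_0,r_0+1,\dots$ Put

$$\gamma=\gamma_r=2^{-r},\qquad w_{r_0}=1,\qquad w_{r+1}=2^{-\lfloor r/120\rfloor}w_r .$$

Round $r$ starts with $H_r$ stubs and has four stages.

*Stage A.* Repeat the following step until $H\le\gamma H_r$. Remove the most expensive edge $f$ of the sites, breaking ties in a fixed order. Set $t=c(f)$ and repair. If the remaining core is connected, there are two cases. Either $f$ lay on a cycle and is deleted by SD, or $f$ joins the core to a single closed piece. If that piece has anchors, it becomes part of their gadget and $f$ becomes a wire. Otherwise it is removed by TB.

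*Stage B.* Consider each gadget whose sites do not contain three vertex-disjoint paths from anchors to stubs. By Menger's theorem, at most two vertices separate its anchors from the stubs. Take a minimum separator, replacing any stub in it by its neighbour. If the separator is empty, use any core vertex. Move all wires to one vertex of the separator. Apply TB to the gadget together with the parts of sites that the separator cuts off. By Theorem 2, no site becomes disconnected. Then tidy the cluster.

*Stage C.* List the clusters that have a gadget and only sites of degree 3. Glue at all their stubs, one cluster after another, and then repair.

*Stage D.* In each cluster with a gadget, break any cycles of its pieces by SD. The cluster is *insulated* if every path in its sites from an anchor to a stub has an edge costing more than $t-4w_{r+1}$. In that case try Gap with $w=w_{r+1}$, taking $J$ to be the cluster and $D$ its stubs, with the wires moved to a stub. If the test succeeds, tidy the cluster.

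To *tidy* a cluster without optional vertices, ignore its wires and take those of its components at level $t$ that contain stubs. Their minimum spanning trees become its sites. Everything else is removed by Tests 1–3.

Once no gadget remains, SD and TB reduce the instance to one vertex, and undoing the reductions gives an optimal solution. If a check fails, an optional vertex gets no wire, or the core becomes empty or disconnected, the algorithm gives up and solves the input by enumeration. So its answer is always optimal.

Every cluster satisfies $6q\le s$ and $x+3q\le s$ at all times. Splitting and repairing do not raise $x$. Each gluing of Stage C raises $x$ by at most one, and a listed cluster has $x=0$ and at most $3q$ stubs. Removing a gadget joins at most $q$ sites, which raises $x$ by less than $3q$, and sets $q=0$. Consequently a cluster has at most $3q+4x\le4s$ stubs, and at most $s$ optional vertices.

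## 4 The effect of one round

We expose the input only as the algorithm needs it. The *history* records:

- the gluings;
- the edges removed in Stage A and the edges of closed pieces, with their costs;
- all costs in a cluster whose gadget is removed;
- in Stage D, the costs of edges between terminals in clusters with a gadget, and all costs at optional vertices rounded up to multiples of $w_{r+1}$.

The checks that may make the algorithm give up are not recorded. In the analysis the rounds continue regardless of them. A half whose cost has not been exposed is *hidden*. Section 5 sets up the following property.

**(U)** *Given the history, the following are all independent. The pairing of the stubs is uniform. Each hidden edge has distribution function $\sqrt{c/t}$ on $[0,t]$. Each remaining edge at an optional vertex is uniform on a known interval $[iw_r,(i+1)w_r]$, with $i$ an integer.*

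Each exposure preserves (U), with $w_{r+1}$ replacing $w_r$ after Stage D. In particular, exposing the most expensive edge only conditions the other hidden costs to lie below the new $t$.

We follow two quantities. To a path with $\ell$ hidden edges assign the *term* $\exp(-2w\ell)$. This bounds the probability that none of its edges costs more than $t-4w$. Each site of degree 3 has three paths between stubs. Let $\Psi(w)$ be the sum of their terms over all such sites, and put $y(w)=\Psi(w)/H$.

At the start of round $r$, a cluster $g$ has weight $\omega(g)=1$ if it has a gadget, and $\omega(g)=\gamma_r^{1/2}$ otherwise. Put

$$a_r=1+1/r,\qquad Z_r=\sum_g\omega(g)\exp(a_rs(g)).$$

The state is *good* if $Z_r\le\gamma_r^{11}H_r$ and $y(w_r)\le1/10$.

In this section we condition on a good state satisfying (U), with $H_r\ge n^{0.003}$ and $r=O(\sqrt{\log n})$. Thus $\gamma=n^{-o(1)}$. The letter $C$ denotes absolute constants, and $r_0$ and $n$ are large. "Whp" means with probability $1-o(1)$. "With overwhelming probability" means with probability at least $1-\exp(-n^{1/C})$.

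Throughout the round the clusters hold at most $4\sum s(g)\le\gamma^{10}H_r$ stubs. Stages B–D involve $O(\gamma^{10}H_r)$ stubs, so $\gamma H_r/2\le H_{r+1}\le\gamma H_r$. A step of Stage A is *proper* if both parts of the split site have stubs. A proper step creates deficiency at most 3, so it makes at most three gluings. It lowers the sum of $d-2$ over the sites by 2. Hence there are at most $H_r$ proper steps.

**Lemma 1** *The core becomes disconnected during the round with probability at most $n^{-0.001}$.*

**Proof:** Only a proper step can cause this. Suppose it leaves $N$ sites and $H$ stubs. Some component has at most $H/2$ stubs, and it contains an end of the removed edge. If it has $k$ sites and $h$ stubs, then $3k\le h\le H/2$ and $k\le0.6N$. A given such set of sites is paired within itself with probability at most

$$\binom{H/2}{h/2}\Big/\binom Hh\le\binom Hh^{-1/2}\le\binom{3N}{3k}^{-1/2}\le\binom Nk^{-3/2}.$$

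There are at most $2\binom{N-1}{k-1}$ candidate sets. Summing over $k$ gives $O(N^{-3/2})$. Summing over the steps gives $O(\gamma^{-3/2}H_r^{-1/2})$. ∎

The next lemma shows that most sites contain edges of cost close to $t$.

**Lemma 2** *With overwhelming probability, $y(w_{r+1})\le\gamma^{1/30}$ from the end of Stage A to the end of the round.*

**Proof:** Fix $w$. In Stage A only proper steps change $\Psi$ or $H$, each by $O(1)$. Splitting a site of degree at least 4 lowers the total excess. So there are at most $\gamma^{10}H_r$ such steps, and together they change $y$ by $O(\gamma^9)$.

Consider a step that splits a site of degree 3 into pieces of degrees 1 and 2. Let $z$ be the term of the path between the stubs of the second piece. Except with probability $O(\gamma^9)$, the step makes three gluings onto sites of degree 3. Up to $O(\gamma^9)$, the expected losses of $\Psi$ are as follows.

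- The split site loses at least $z$.
- Gluing the piece of degree 2 multiplies two terms of a random site by $z$. The loss is $2y(1-z)$.
- Gluing the piece of degree 1 turns a random site into a piece of degree 2. The loss is $3y$, and the term of the new piece has mean $y$.
- Gluing that new piece loses $2y(1-y)$.

For $y\le1/5$ the total is at least $(7-2y)y\ge6.6y$, while $H$ falls by 6. Since $6.6>6\cdot14/13$, the process $\Psi H^{-14/13}$ is a supermartingale up to these errors. Start at a stopping time when $y\le1/10$ and $H=H'$. By Azuma's inequality, with overwhelming probability,

$$y\le\tfrac1{10}(H/H')^{1/13}+\gamma^7 \tag{2}$$

for the rest of Stage A.

Thus $y(w)\le1/100$ once $H$ has fallen by a factor $2^{60}$. By Cauchy–Schwarz, $y(w/2)\le y(w)^{1/2}\le1/10$ at that time. Repeating this $\lfloor r/120\rfloor$ times gives $y(w_{r+1})\le1/10$, while $H$ is still at least about $\gamma^{1/2}H_r$. One more use of (2) gives $y(w_{r+1})\le\gamma^{1/30}/2$ at the end of Stage A. The later stages add $O(\gamma^9)$. ∎

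We now estimate how many connections a cluster keeps. Condition on all costs and put $\delta=100\gamma^{1/3}$. Delete the edges of the starting sites one by one, in the order used by Stage A, without repairing. Let $Q$ be the sum of $d(d-2)$ over the resulting *fragments* of ordinary sites, where $d$ is the number of stubs of a fragment. It falls from at least $0.99H_r$ to a negative value, by at most 4 at a time.

Stop when $\delta H_r\le Q\le\delta H_r+4$, and let $\Gamma$ be what remains of the core, links included. An ordinary site contributes 3 to $Q$ if its stubs are still connected, and at most $-1$ otherwise. So at least a quarter of the ordinary sites are of the first kind.

Call a stub of a cluster *open* unless its link is a bridge of $\Gamma$ leading to a tree made of fragments of ordinary sites.

**Lemma 3** *(i) With overwhelming probability, Stage A removes an edge of $\Gamma$. In that case the core it leaves is contained in $\Gamma$.*

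*(ii) For fixed $j$, any $j$ stubs of clusters are all open with probability at most $(C\delta)^j$.*

**Proof:** (i) Explore $\Gamma$ by exposing partners of stubs, treating stubs of clusters as dead ends. A stub is *active* if its fragment has been reached and its partner is unexposed. When no stub is active, start a new fragment. Reaching a fragment of degree $d$ changes the number of active stubs by $d-2$. Reaching an active stub changes it by $-2$ and closes a cycle.

After $k\le k_1=\delta H_r/100$ exposures, at most $2k$ fragments have been reached. The expected change is therefore at least

$$(Q-\gamma^{10}H_r-18k)/H_r\ge\delta/2 .$$

By Azuma's inequality, with overwhelming probability at least $\delta^2H_r/800$ stubs are active throughout $k_1/2\le k\le k_1$. These exposures all take place in one component. With overwhelming probability they close at least $\delta^3H_r/(5\cdot10^5)=2\gamma H_r$ independent cycles.

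A closed piece has at most one cycle. So this component lies in the core as long as no edge of $\Gamma$ has been removed. The core has at most $H/2$ independent cycles, so Stage A cannot end before such a removal. The second claim follows from the order of removal.

(ii) Explore from each stub in turn, for at most $\lceil\delta^{-2}\rceil$ exposures. The probability that one exploration reaches another of the $j$ stubs is $O(j^2\delta^{-2}/H_r)$, which is negligible.

Given the earlier explorations, the next one reaches a cluster or an already reached fragment with probability at most $\delta$. Until it does, its number of active stubs is a walk that starts at 1 and has steps in $\{-1,0,1\}$. The walk has drift between 0 and $2\delta$, and steps up with probability at least $1/5$. By the gambler's ruin estimates, it reaches $1/\delta$ before 0 with probability $O(\delta)$. Its expected time to reach either value is $O(1/\delta)$. So it survives $\lceil\delta^{-2}\rceil$ steps with probability $O(\delta)$. If it dies, the stub is not open. ∎

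Merging during the round partitions the starting clusters into *classes*. For a set $\mathcal A$ of starting clusters, let $s(\mathcal A)$ be its total size.

**Lemma 4** *Disjoint sets $\mathcal A_1,\dots,\mathcal A_k$ are all classes with probability at most*

$$\prod_i\exp(C\gamma s(\mathcal A_i))\left(\frac{16\,s(\mathcal A_i)}{\gamma^3H_r}\right)^{|\mathcal A_i|-1}.$$

**Proof:** Condition on all costs. The *backbone* of a piece is the subtree spanned by its stubs. A *segment* is a maximal path of the backbone whose inner vertices have degree 2 in it.

Divide Stage A into phases. When a phase starts with $H$ stubs, take the most expensive edge of each segment, and mark the $\lfloor H/100\rfloor$ most expensive of these. The phase ends when no marked edge is on a backbone. A segment of the start of the phase leaves the backbone all at once, so every proper step of the phase removes a marked edge. Hence at least $0.94H$ stubs remain during the phase. A step lowers the number of segments containing marks by $O(1)$. So a completed phase has at least $H/C$ proper steps, and there are $O(r)$ phases.

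Consider first one set $\mathcal A$. Put $\sigma=s(\mathcal A)$ and $\Lambda=\gamma^3H_r/(16\sigma)$. We may assume $\Lambda\ge1$. Call a piece an $\mathcal A$-piece if its cluster descends from $\mathcal A$. Let $u$ be the total deficiency of the $\mathcal A$-pieces, plus three times the number of their segments that contain marks. Let $N$ count the gluings between $\mathcal A$-pieces.

Put $\Phi=\Lambda^N\exp(\gamma^2u)$, and set $\Phi=0$ forever once $\mathcal A$ merges with another cluster. Until then, a gluing hits an $\mathcal A$-piece with probability at most $8\sigma/(\gamma H_r)$. The changes of $\Phi$ are as follows.

- Splitting does not raise $u$. A proper split of an $\mathcal A$-piece destroys a marked segment and adds deficiency at most 3.
- Consider a gluing from an $\mathcal A$-piece. With probability at most $0.04$ it hits an ordinary piece that has marks or has degree less than 3. Then $u$ rises by at most 8. Any other ordinary target lowers $u$ by at least 1. Hitting an $\mathcal A$-piece does not raise $u$. The expected factor is at most
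$$0.96e^{-\gamma^2}+0.04e^{8\gamma^2}+8\sigma\Lambda/(\gamma H_r)\le1 .$$
- A gluing from an ordinary piece raises $u$ by at most 4, and only if it hits an $\mathcal A$-piece. The at most $H_r$ such gluings contribute a factor $\exp(C\gamma\sigma)$.
- Each new phase raises $u$ by at most $24\sigma$.
- After Stage A, drop the factor $\exp(\gamma^2u)$. Stage C makes at most $5\sum q\le\sigma$ gluings from $\mathcal A$-pieces. Each has expected factor at most $1+\gamma^2/2$.

So the final $\Phi$ has expectation at most $\exp(C\gamma\sigma)$. If $\mathcal A$ is a class, then $\Phi\ge\Lambda^{|\mathcal A|-1}$, and Markov's inequality gives the bound.

For several sets, use the product of their functions $\Phi$. A gluing either changes at most one factor or makes the product zero, so the same estimates apply. ∎

Product bounds of this kind give concentration through the following general fact.

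**Lemma 5** *For each $n$, let $W_i$ and $s_i$ be finitely many random variables with $0\le W_i\le\exp(3s_i)$, and let $M\to\infty$. Suppose that for every fixed $k$ and large $n$, the sum of $\mathbb E[W_{i_1}\cdots W_{i_k}]$ over tuples of distinct indices is at most $M^k$. Then, for fixed $\Delta>0$, whp $\sum_iW_i\exp(-\Delta s_i)\le3M$.*

**Proof:** The terms with $s_i>\sigma$ sum to more than $M$ with probability at most $e^{-\Delta\sigma}$. Let $U$ be the sum of the other $W_i$. Tuples with a repeated index contribute at most $k^2e^{3\sigma}U^{k-1}$ to $U^k$. By induction, $\mathbb EU^k\le(1+o(1))M^k$, so $\Pr(U>2M)\le2^{-k}+o(1)$. Now take $\sigma$ and $k$ large. ∎

Let $\mathcal E$ be the event that the conclusions of Lemmas 2 and 3(i) hold. It is determined by the history, because all edges more expensive than the last one removed have been exposed.

For a class $\mathcal A$, put $\omega'(\mathcal A)=1$ if $|\mathcal A|\ge2$. For a singleton class, let $\omega'$ be the weight of its cluster at the start of the next round, or 0 if the cluster has vanished. Define

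$$Y_r=\mathbf 1_{\mathcal E}\sum_{\text{classes }\mathcal A}\omega'(\mathcal A)\exp(a_{r+1}s(\mathcal A)).$$

On $\mathcal E$ we have $Z_{r+1}\le Y_r$.

**Theorem 3** *$\mathbb EY_r\le\gamma^{1.005}Z_r$. If $r$ is fixed, then whp $Y_r\le6\gamma^{12.005}H_r$.*

**Proof:** Put $\Delta=1/(4r^2)$, so that $a_{r+1}+3\Delta\le a_r$. Let $W(\mathcal A)$ be the summand of $Y_r$ multiplied by $\exp(\Delta s(\mathcal A))$, and zero if $\mathcal A$ is not a class.

*Classes with at least two clusters.* Use Lemma 4, the inequality $C\gamma\le\Delta$, and $\sigma^{k-1}\le(k-1)!\,\Delta^{1-k}e^{\Delta\sigma}$. Since $\sum_g\exp(a_rs(g))\le\gamma^{-1/2}Z_r$, the expected total of $W$ is at most

$$\gamma^{-1/2}Z_r\sum_{k\ge2}\left(\frac{16\gamma^{-1/2}Z_r}{\Delta\gamma^3H_r}\right)^{k-1}\le\gamma^6Z_r .$$

*Singletons.* Let $g$ be a cluster of size $s$ that does not merge. On $\mathcal E$, the core left by Stage A lies in $\Gamma$, and its sites have degree at least 3. So a path ending at one of its stubs extends to an infinite non-backtracking walk in $\Gamma$. If such a path leaves a starting site of $g$, it does so through an open stub. Hence $j$ disjoint paths from anchors to stubs require $j$ open stubs.

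Splitting and repairing create no new branch vertex of a backbone. The branch vertices of a site, and the paths between them, therefore lie in one starting site. Hence a site of $g$ of degree at least 4 after Stage A requires four open stubs.

If $g$ has fewer than four open stubs, it can thus survive the round in only two ways, and both require that it had a gadget.

- Its gadget is removed and this joins different sites. That requires two open stubs, and gives $\omega'\le\gamma^{1/2}$.
- Its gadget is not removed. That requires three open stubs. Moreover, $g$ is listed in Stage C and the removal in Stage D fails.

We bound the probability of this failure, given the history after Stage B. To a gluing of $g$ in Stage C assign the value 1 if it hits a piece that is not ordinary. Otherwise assign the sum of the terms of the two paths that cross the site from the glued stub. The probability that $g$ is not insulated is at most the sum of these values. On $\mathcal E$, each value has conditional mean at most $C\gamma^{1/30}$, by Lemma 2. There are at most $s$ gluings.

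If $g$ is insulated and Gap fails, a second set $X$ has $\phi(X)$ within $10qw_{r+1}$ of the minimum. The two corresponding trees differ in some edge $f$ at an optional vertex. So the best values with and without $f$ differ by at most $10qw_{r+1}$. Given all other costs, this confines $c(f)$ to an interval of length $20qw_{r+1}$. By (U), the probability is at most $20q^2w_{r+1}/w_r\le Cs^2\gamma^{1/120}$.

Lemma 3(ii) now gives, for a cluster with a gadget,

$$\mathbb E[\mathbf 1_{\mathcal E}\,\omega']\le C\left(s^4\gamma^{4/3}+s^2\gamma^{2/3}\gamma^{1/2}+s^3\gamma\cdot s^2\gamma^{1/120}\right).$$

For a cluster without a gadget the bound is $Cs^4\gamma^{4/3}\omega(g)$. Since $s^5e^{-\Delta s}\le Cr^{10}$, in both cases

$$\mathbb EW(\{g\})\le\tfrac12\gamma^{1.005}\omega(g)\exp(a_rs).$$

Summing proves the first claim.

*Concentration.* These bounds multiply over any fixed number of distinct classes. For merged classes this is Lemma 4. For singletons, Lemma 3(ii) applies to all the stubs together. The bounds on the gluing values hold conditionally, one cluster after another. Given the gluings, different clusters use different hidden costs. Apply Lemma 5 to each of the two families, with $M=\gamma^{12.005}H_r$. ∎

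## 5 Random instances

It remains to check that the start produces a good state.

**Lemma 6** *For every $r_0$, the constants $\lambda,K,\varepsilon$ can be chosen so that whp the start passes its checks and gives a good state with $H=\Theta(n)$. Whp, also, all remaining edges at optional vertices cost at most $L/2$.*

**Proof:** We use these standard facts about the graph on the rich vertices [5, Chapters 5 and 6]. Whp, simultaneously at all levels at least 1, every component but the largest has at most $m^{2/3}$ vertices. At level 1, only the largest component has more than one cycle. For large $K$, the largest component misses at most $e^{-K/2}m$ vertices at level $K$, and at most $e^{-K/4}m$ at level $K/2$.

Thus the hub and $B$ are the largest components at levels 1 and $K$. Moreover, $\operatorname{mst}(G[B])\le K|B|/2+Ke^{-K/4}m$, so the checks pass. Every path between two stubs has at least two hidden halves, so $y(1)\le e^{-4}<1/10$.

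*Sites.* The sites correspond to the vertices of the kernel of the hub, with the same degrees. Here the kernel is obtained by repeatedly deleting vertices of degree 1 and suppressing vertices of degree 2. Ding, Lubetzky and Peres [7] show that, for fixed $\lambda>1$, a property holds whp for the hub if it does in the following model.

- Take $m$ independent Poisson variables, subject to a parity condition. Their common mean converges in probability to a constant $\nu>0$, and $\nu\to0$ as $\lambda\to1$.
- Those that are at least 3 are the degrees of a random kernel.
- Replace its edges by paths of independent geometric lengths.
- Attach an independent subcritical Poisson Galton–Watson tree to each vertex.

Hence whp $H=\Theta(\nu^3m)$, while the sum of $e^{2(d-3)}$ over the sites of degree $d\ge4$ is $O(\nu^4m)$. Choose $\lambda$ so that this sum is at most $\gamma_{r_0}^{11}H/2$.

For a site or pond $P$, let $|P|$ be its number of original vertices and $x(P)$ its excess, which is zero for ponds. We claim that there are $\eta>0$ and $C_1$, depending on $\lambda$ and $K$, such that whp

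$$\sum_P|P|\exp(3x(P)+\eta|P|)\le C_1m. \tag{3}$$

A site lies within its kernel vertex, the paths at that vertex, and their trees. The sizes of these parts have exponential moments, and each path meets at most two kernel vertices. So (3) holds for the sites by Chebyshev's inequality.

For ponds, divide the levels in $[1,K]$ into intervals $[\ell,\ell+h]$ of small constant length. A pond whose level $b$ lies in such an interval is connected at level $\ell+h$. No edge of cost less than $\ell$ joins it to another rich vertex. By Cayley's formula, the expected number of such ponds with $k\le m^{2/3}$ vertices is at most

$$m\left(\lambda(\ell+h)e^{1-\lambda\ell+o(1)}\right)^k\le me^{-3\eta k},$$

for small $h$ and $\eta$, because $\lambda\ell\ge\lambda>1$. The bound multiplies over a fixed number of disjoint ponds. Lemma 5, with $W=ke^{2\eta k}$ and $\Delta=\eta$, completes the proof of (3).

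*Gadgets.* Condition on $B$ and on the costs inside it. The edges at optional vertices are independent. Those from a rich optional vertex to $B$ are uniform on $[K,L]$, and the others are uniform on $[0,L]$. So $\Pr(u_v>K+j)\le e^{-j/2}$, and whp every $u_v$ exists and is at most $L/2$. Given such a $u_v$, the variable $k_v-1$ is dominated by a binomial with parameters $m$ and $4/m$.

Define

$$A=\exp(4e^{18}KC_1),\qquad f(P)=\exp(3x(P)+\eta|P|),\qquad f(v)=A_v\exp\left(18k_v+\frac{u_v}{10K}\right),$$

where $A_v=A$ for poor $v$ and $A_v=1$ for rich $v$. By Chebyshev's inequality, whp

$$\sum_{v\text{ poor}}f(v)\le CA\varepsilon m,\qquad \sum_vu_vf(v)\le\beta m,\quad\text{where }\beta=CK(e^{-K/2}+A\varepsilon). \tag{4}$$

Condition also on the $u_v$ and on the wires. The other edges at optional vertices are kept independently. An edge from a poor vertex to $B$ is kept with probability at most $4K/m$. None from a rich optional vertex to $B$ is kept. An edge $(v,v')$ is kept with probability at most $2u_vu_{v'}/m$.

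For a cluster, $e^{3s}$ is a product of factors $e^{18}$ per edge, $e^{18k_v}$ per optional vertex, and $e^{3x(P)}$ per site. Dominate its exploration by a branching process. By induction on the depth, the expected product from a node is at most its value of $f$, provided that

$$f(P)\ge\exp\Big(3x(P)+\tfrac{4e^{18}K|P|}{m}\sum_{v\text{ poor}}f(v)\Big),$$

$$f(v)\ge\exp\Big(18k_v+\mathbf 1_{v\text{ poor}}\tfrac{4e^{18}K}{m}\sum_P|P|f(P)+\tfrac{2e^{18}u_v}{m}\sum_{v'}u_{v'}f(v')\Big).$$

By (3) and (4), both hold once $4e^{18}KCA\varepsilon\le\eta$ and $2e^{18}\beta\le1/(10K)$. Choose $K$ large and then $\varepsilon$ small so that these inequalities hold, and so that $3\beta m\le\gamma_{r_0}^{11}H/2$.

Index each cluster with a gadget by its first optional vertex. Exploring such clusters one after another shows that the bounds multiply. Lemma 5, with $W=e^{3s}$, $\Delta=1$ and $M=\beta m$, gives $\sum e^{2s}\le3\beta m$ whp. Since $a_{r_0}\le2$, the state is good. ∎

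**Proof of Theorem 1:** We first arrange (U). Generate the cheap edges as a Poisson number of edges, with mean $\lambda m^2/(2(m-\lambda))$, having independent uniform ends and costs uniform on $[0,1]$. Give every other pair of rich vertices a cost uniform on $[1,L]$. Conditioned on having no loops or parallel edges, this is the true model. That event has probability bounded away from zero. By Lemma 6, it therefore suffices to show that in the new model the rounds fail with probability $o(1)$ after a start as in that lemma.

In the new model, the half-edges are paired uniformly given the degrees. Expose pairs by repairing. This reveals all components outside the hub, and leaves the pairing of the stubs uniform. Find $B$ and the ponds by Prim's algorithm from the hub, stopping at level $K$. Then expose $\lceil c\rceil$ for all edges at optional vertices. The two halves of a hub edge are independent with distribution function $\sqrt c$, since $c$ and $cU^2$ have the joint law of their maximum and minimum. So (U) holds with $t=w_{r_0}=1$.

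Put $P_r=\prod_{i=r_0}^{r-1}\gamma_i$, and let $r^*$ be the first $r$ with $P_r\le n^{-0.996}$. Then $r^*=O(\sqrt{\log n})$. As long as the states are good and $r\le r^*$,

$$H_r\ge2^{-r}P_rH_{r_0}\ge n^{0.003},$$

so Section 4 applies.

Say that round $r$ *succeeds* if $\mathcal E$ holds and $Y_r\le2^{-12}\gamma_r^{12}H_r$. The next state is then good. By Lemmas 1–3, the probability that $\mathcal E$ fails or the core becomes disconnected, in some round that starts from a good state, is $o(1)$.

Iterating Theorem 3 gives

$$\mathbb E[Y_r;\ \text{all earlier rounds succeed}]\le P_{r+1}^{1.005}Z_{r_0}. \tag{5}$$

By Markov's inequality, the probability that the first failure is an excessive $Y_r$ in round $r$ is at most $2^{12r+12}P_{r+1}^{0.005}$. This bound is summable over $r$ and does not depend on $n$. For each fixed $r$ the same probability is $o(1)$, by the second claim of Theorem 3. So whp all rounds succeed.

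Each gadget contributes at least 1 to $Z_{r^*}$. By (5), the probability that all rounds succeed and a gadget remains is at most

$$P_{r^*}^{1.005}\cdot O(n)=O(n^{-0.0009}).$$

Hence whp the tests solve the instance.

Finally we count operations. The start takes $O(n^3)$, and leaves $O(n)$ edges. Stage A makes $O(n)$ steps in total. Each costs $O(n)$, including the connectivity check. Tests TB and Gap on a cluster of size $s$ need $O(2^s)$ minimum spanning tree computations. In a successful round, $\sum2^s\le Z_r+Y_r=O(n)$ over the clusters tested. In particular, each of them has $O(\log n)$ optional vertices. The $O(\sqrt{\log n})$ rounds therefore take $O(n^2\log^2n)$ operations in total. ∎

The constant $\varepsilon$ given by this proof is far below the fraction of non-terminals in the benchmarks of [15], and no computational claim is made. The proof also uses Tests TB and Gap, which are not in the package tested there. It leaves open how large $\varepsilon$ can be, and whether those earlier tests already suffice.
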